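# Stochastic Proximal Langevin Algorithm: Conditioning-Free Bias and Optimal Rates in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Proximal Langevin Algorithm (SPLA) of Salim, Kovalev and Richtárik samples from a log concave distribution whose potential has one stochastic smooth term and several stochastic nonsmooth terms. With step size $\gamma$, their main theorem gives a bias of order $\gamma K$ in KL divergence, hence $\sqrt{\gamma K}$ in total variation, where $K$ collects the smoothness and noise constants. We prove that, when the terms are sampled independently, the total variation bias is at most $\gamma K$ up to logarithmic factors. The bound holds for the last iterate and needs only second moments. It contains no condition number or Poincaré constant, and the dimension enters only through $K$. The complexity falls from $\varepsilon^{-4}$ to $\varepsilon^{-3}$ for convex potentials. For $\alpha$-strongly convex potentials it falls from $K/(\alpha\varepsilon^2)$ to $K/(\alpha\varepsilon)$, which is optimal among all algorithms when the noise constants dominate $K$.

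## 1 Introduction

Posterior distributions with structured priors often have a potential made of many nonsmooth pieces, each accessible only through random samples. This leads to the problem

$$\text{sample from}\quad \mu^\star\propto e^{-U},\qquad U=F+G,\quad G=\sum_{i=1}^nG_i,\tag{1}$$

where $F=\mathbb E f(\cdot,\xi)$ is smooth and convex on $\mathbb R^d$, and each $G_i=\mathbb E g_i(\cdot,\xi)$ is convex.

Salim, Kovalev and Richtárik [14] introduced SPLA for this problem. Building on [9], they proved the recursion

$$2\gamma\,\mathrm{KL}(\mu_{y_0^k}\,|\,\mu^\star)\le(1-\gamma\alpha)W^2(\mu_{x^k},\mu^\star)-W^2(\mu_{x^{k+1}},\mu^\star)+\gamma^2K_0.\tag{2}$$

For independently sampled terms, $K_0=2\sigma_F^2+2Ld+n\sum_iL_{G_i}^2$, in the notation of Section 3. Pinsker's inequality, which [14] uses to interpret its simulations, then bounds the total variation bias by $O(\sqrt{\gamma K_0})$.

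The order of the last term of (2) cannot be improved. Paulin and Whalley [12, Lemma 1] show that rare large gradient errors of fixed variance create a squared Wasserstein bias of order $\gamma$, even for a Gaussian target. By Talagrand's inequality, the KL bias is then also at least of order $\gamma$.

Total variation is less sensitive to such events. We show that its bias is of order $\gamma K$ up to logarithms, where

$$K=\sigma_F^2+Ld+M^2\le K_0,\qquad M=\sum_{i=1}^nL_{G_i}.$$

## 2 Contributions

⋄ **First-order bias with a universal constant.** Theorem 1 replaces $\sqrt{\gamma K_0}$ by $\tilde O(\gamma K)$, where $\tilde O$ hides logarithms. It applies to the last iterate, with or without strong convexity. The noise may be heavy tailed and may depend on the position.

*Remarks:* First-order Wasserstein bias is known for smooth strongly convex potentials with exact gradients [13], with fourth-moment noise [12], and with sub-Gaussian noise [19]. For one nonsmooth term, [18] obtains $\tilde O(1/\varepsilon)$ Wasserstein complexity for a Moreau–Yosida scheme, with exact oracles and strong convexity. The proximal stochastic gradient analysis of [15] has the same order as (2). None of these results gives first-order bias under second moments alone.

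⋄ **Optimal complexity.** For $\alpha>0$, SPLA needs $\tilde O(K/(\alpha\varepsilon))$ iterations, and every algorithm needs $\Omega((\sigma_F^2+M^2)/(\alpha\varepsilon))$ samples. The two bounds match up to logarithms when $Ld=O(\sigma_F^2+M^2)$.

**Table 1.** Cost of total variation accuracy $\varepsilon$, with logarithms omitted. Here $D=W(\mu_{x^0},\mu^\star)$.

| $F$ | From (2) | This paper | Lower bound |
|---|---|---|---|
| convex | $K_0D^2/\varepsilon^4$ | $KD^2/\varepsilon^3$ (Cor. 2) | |
| $\alpha$-strongly convex | $K_0/(\alpha\varepsilon^2)$ | $K/(\alpha\varepsilon)$ (Cor. 3) | $(\sigma_F^2+M^2)/(\alpha\varepsilon)$ (Prop. 4) |

*Remarks:* The closest complexity result is due to Chen, Chewi, Daskalakis and Rakhlin [8]. For smooth potentials and bounded variance, they prove the lower bound $\Omega(\sigma_F^2/(\alpha\varepsilon))$ and give a rejection-based sampler using

$$\tilde O\Big(\frac{L\sqrt d}{\alpha}\Big(1+\frac{\sigma_F^2}{\alpha\varepsilon}\Big)\Big)$$

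queries. Corollary 3 improves on this once $\sigma_F^2\gg\alpha\sqrt d$. For $\sigma_F^2\ge Ld$ it removes the whole gap $L\sqrt d/\alpha$ between their two bounds, and it also allows nonsmooth terms. Ou and Wang [11] attain the lower bound for smooth potentials in fixed dimension. For exact or light-tailed oracles, the sampler of [8] has a much better dependence on $\varepsilon$ than SPLA.

⋄ **Proof technique.** We show that the value function of the algorithm is touched from above, at most points, by a paraboloid of small curvature. The paraboloid is a global bound, so it controls noise jumps of every size through their variance alone.

*Remarks:* Touching paraboloids and sup-convolutions come from the Alexandrov–Bakelman–Pucci (ABP) method [6, 7], whose weighted form appears in [17]. We also use the concavity behind displacement convexity [10], a discrete Poisson decomposition as in [13], and coupling by a shift of the noise [1, 2].

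## 3 Technical Preliminaries

We write $a\lesssim b$ if $a\le Cb$. The letters $C,c$ denote positive universal constants, and $Z,Z'$ denote independent standard Gaussian vectors.

### 3.1 Approximate subgradients and Moreau envelopes

Let $g:\mathbb R^d\to\mathbb R$ be convex, and let $\nabla^0g(x)$ be its subgradient of least norm. We write $b\in\partial_\delta g(x)$ if $g(x')\ge g(x)+\langle b,x'-x\rangle-\delta$ for all $x'$. For differentiable $g$, set

$$B_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle.$$

Then $\nabla g(y)\in\partial_{B_g(x,y)}g(x)$ and $0\le B_g(x,y)\le\langle\nabla g(x)-\nabla g(y),x-y\rangle$.

The Moreau envelope $g^\gamma(x)=\min_y\{g(y)+|x-y|^2/(2\gamma)\}$ is convex and $1/\gamma$-smooth. The map $\mathrm{prox}_{\gamma g}=I-\gamma\nabla g^\gamma$ is nonexpansive, and [4, 14]

$$|\nabla g^\gamma|\le|\nabla^0g|,\qquad g-\tfrac\gamma2|\nabla^0g|^2\le g^\gamma\le g.\tag{3}$$

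### 3.2 Assumptions on $F$ and $G_i$

We assume that $e^{-U}$ is integrable and keep the hypotheses of [14].

**Assumption 1.** The functions $f$ and $g_i$ are real valued, measurable, convex in $x$ and integrable in $\xi$. The function $f$ is differentiable in $x$.

**Assumption 2.** $F$ is $L$-smooth and $\alpha$-strongly convex, with $L,\alpha\ge0$.

**Assumption 3.** For every $x$, we have $\mathbb E|\nabla f(x,\xi)-\nabla F(x)|^2\le\sigma_F^2$ and $\mathbb E|\nabla^0g_i(x,\xi)|^2\le L_{G_i}^2$.

The variance condition is written in the form used in the proofs of [14]. The assumptions imply that $\mathbb E\nabla f(x,\xi)=\nabla F(x)$, that $G$ is $M$-Lipschitz, and that $K>0$.

### 3.3 Distances and semigroups

The law of $x$ is $\mu_x$. The Wasserstein distance of order two is $W$, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. We write $\mu(u)=\int u\,d\mu$. The heat semigroup is $H_su(x)=\mathbb Eu(x+\sqrt{2s}Z)$.

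Let $V$ be convex with Lipschitz gradient, let $\pi\propto e^{-V}$, and let $Q_t$ be the semigroup generated by $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$. For smooth compactly supported $\phi$ with values in $[0,1]$, the function $u=Q_t\phi$ solves $\partial_tu=\mathcal Lu$ classically. The reverse Poincaré and Bochner inequalities [3] give

$$|\nabla u|\le t^{-1/2},\qquad\int\|\nabla^2u\|_{\rm HS}^2\,d\pi\le\int(\mathcal Lu)^2d\pi.\tag{4}$$

For $p\ge2$, Stein's analyticity theorem for symmetric Markov semigroups [16, Chapter III] and Cauchy's estimate give

$$\|\mathcal LQ_t\|_{L^p(\pi)\to L^p(\pi)}\le p/t.\tag{5}$$

This extends to $\mathbb R^d$-valued functions, by taking the scalar product with $Z$ and averaging $p$-th powers.

## 4 SPLA and its Rates in Total Variation

### 4.1 The algorithm

Starting from a point $x^0\in\mathbb R^d$, SPLA iterates

$$\begin{aligned}
z^k&=x^k-\gamma\nabla f(x^k,\xi_0^k),& y_0^k&=z^k+\sqrt{2\gamma}\,Z^k,\\
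y_i^k&=\mathrm{prox}_{\gamma g_i(\cdot,\xi_i^k)}(y_{i-1}^k)\quad(1\le i\le n),\qquad& x^{k+1}&=y_n^k.
\end{aligned}$$

The $Z^k$ are standard Gaussian, the $\xi_i^k$ are copies of $\xi$, and all are independent. This is Algorithm 1 of [14] with the sample $(\xi_0,\dots,\xi_n)$. It can be run on every problem satisfying the assumptions, and it is the version used in the experiments of [14]. We do not treat a single sample shared between several terms.

### 4.2 Main theorem

**Theorem 1.** Let Assumptions 1–3 hold and let $0<\gamma\le1/K$. For $k\ge0$, set $\Lambda=\log\frac{e(k+1)}{\gamma K}$. Then

$$\mathrm{TV}(\mu_{y_0^k},\mu^\star)\le C\Lambda^2\,\frac{e^{-\alpha\gamma k/2}}{\sqrt{\gamma(k+1)}}\,W(\mu_{x^0},\mu^\star)+C\Lambda^9\,\gamma\,(\sigma_F^2+Ld+M^2),\tag{6}$$

where $C$ is a universal constant.

*Outline of the proof.* Appendices A and B contain the complete argument. The passage from $y_0^k$ to $z^{k+1}$ is a nonexpansive map $T$ plus centered noise of variance at most $\gamma^2K$.

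We first study the chain without this noise. Outside a negligible set, its density relative to the target is $1+\tilde O(\sqrt{\gamma K})$ (Lemma 9). This factor multiplies a drift error of size $\sqrt{\gamma K}$. The remaining drift error is first order after an integration by parts (Lemma 10).

We then restore the noise. An energy inequality like (2) gives touching paraboloids for the value function, and a concavity argument removes the square root from that estimate (Lemma 11). Finally, we compare the two chains through these paraboloids (Lemma 12).

We have not tried to optimize the powers of $\Lambda$.

### 4.3 Link with the ABP estimate

The following computation shows why no condition number appears. Let $u$ be bounded and smooth, with $|\mathcal Lu|\le1$. Let $A_t$ be the set of points where a paraboloid of curvature $1/t$ touches $u$ from above on all of $\mathbb R^d$. The map $I-t\nabla u$ sends $A_t$ onto $\mathbb R^d$. By the area formula and convexity of $V$,

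$$1\le\int_{A_t}e^{V(x)-V(x-t\nabla u(x))}\det(I-t\nabla^2u)\,d\pi\le\int_{A_t}e^{-t\mathcal Lu}d\pi\le e^t\pi(A_t).$$

Thus $\pi(A_t^c)\le t$, in every dimension and for every convex $V$. From a point of $A_t$, a centered jump of variance $v$ raises the expectation of $u$ by at most $v/(2t)$. Lemma 11 is a discrete-time version of this estimate.

### 4.4 Complexity for convex and strongly convex $F$

Let $0<\varepsilon<1$ and $D=W(\mu_{x^0},\mu^\star)$. Let $c$ be a small enough universal constant.

**Corollary 2 (Convex $F$).** Set $\Lambda_0=\log(e+KD^2/\varepsilon)$. Then $\mathrm{TV}(\mu_{y_0^k},\mu^\star)\le\varepsilon$ for

$$\gamma=\frac{c\,\varepsilon}{K\Lambda_0^9},\qquad k=\Big\lceil\frac{KD^2\Lambda_0^{13}}{c^2\varepsilon^3}\Big\rceil.$$

**Corollary 3 (Strongly convex $F$).** Let $\alpha>0$ and set $\Lambda_0=\log(e+K(D^2+1/\alpha)/\varepsilon)$. Then $\mathrm{TV}(\mu_{y_0^k},\mu^\star)\le\varepsilon$ for

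$$\gamma=\frac{c\,\varepsilon}{K\Lambda_0^9},\qquad k=\Big\lceil\frac{K\Lambda_0^{10}}{c^2\alpha\varepsilon}\Big\rceil.$$

The next statement adapts [8, Proposition 4.1] to the present model.

**Proposition 4.** Let $d\ge1$, $n=1$, $L=\alpha>0$, $\varepsilon\le1/10$ and $\max(\sigma_F^2,M^2)\ge\alpha$. Suppose that an algorithm sees $N$ sampled functions in full and has total variation error at most $\varepsilon$ on every problem with these constants. Then $N\ge\max(\sigma_F^2,M^2)/(100\alpha\varepsilon)$.

We do not claim that the term $Ld$ in $K$ is optimal.

## 5 Examples

### 5.1 A target with explicit bias

Take $d=1$, $G=0$ and $f(x,\xi)=x^2/2+\xi x$ with $\xi\sim N(0,\sigma_F^2)$. The law of $y_0^k$ converges to

$$N\Big(0,\;1+\frac{\gamma K}{2-\gamma}\Big).$$

For $\gamma K\le1$, its total variation distance from $\mu^\star=N(0,1)$ is of order $\gamma K$. So the last term of (6) is sharp up to logarithms.

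### 5.2 Trend filtering on graphs

In the application of [14], $F(x)=|x-Y|^2/(2\sigma^2)$. Each $g_i$ equals $\lambda|E|n^{-1}|x(v)-x(w)|$ for an independent uniform edge $\{v,w\}\in E$. Here $\sigma_F=0$, $L=\alpha=\sigma^{-2}$ and $M=\sqrt2\lambda|E|$. Corollary 3 gives

$$\tilde O\big((d+\sigma^2\lambda^2|E|^2)/\varepsilon\big)$$

iterations. Inequality (2) gives the same expression with $\varepsilon^2$ in place of $\varepsilon$.

# Appendix

## A Lemmas for the Main Theorem

Fix $k$ and put $h=\gamma K$. We may assume that

$$h\Lambda^9\le c_0\tag{7}$$

for a small universal $c_0$, since otherwise (6) is trivial. In particular $\gamma L\le1/2$.

We use two smooth approximations of $U$:

$$V=F+\sum_i\Gamma_i\quad\text{with}\quad\Gamma_i=\mathbb E\,g_i^\gamma(\cdot,\xi),\qquad\qquad\tilde V=F+G^\gamma.$$

Both are convex with Lipschitz gradient. By (3), both lie between $U-h/2$ and $U$, and their gradients are within $M$ of $\nabla F$. Moreover $\gamma\nabla^2\tilde V\preceq2I$ almost everywhere.

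Let $\pi\propto e^{-V}$ and $\tilde\pi\propto e^{-\tilde V}$. Their densities relative to $\mu^\star$ lie in $[e^{-h/2},e^{h/2}]$, so the three measures are within $h$ of each other in total variation. The symbols $\mathcal L$ and $Q_t$ refer to $V$.

Let $J$ be the Markov kernel from $y_0^k$ to $z^{k+1}$. Write the mean of $J(y,\cdot)$ as $T(y)=y-\gamma b(y)$, and regard $T$ also as a deterministic kernel. Set

$$P=JH_\gamma,\qquad\bar P=TH_\gamma.$$

Then $\mu_{y_0^k}=\mu_{z^0}H_\gamma P^k$.

### A.1 One step of the algorithm

**Lemma 5.** For $\nu\in\{\mu^\star,\pi,\tilde\pi\}$, we have $\int e^{|\nabla F|^2/(8K)}d\nu\le2$.

*Proof.* Let $I_q=\int|\nabla F|^{2q}d\nu$, which is finite by log concavity. Integrating the vector field $|\nabla F|^{2q-2}\nabla F$ by parts gives

$$I_q-M\int|\nabla F|^{2q-1}d\nu\le L(d+2q-2)I_{q-1}.$$

By Young's inequality, $I_q\le(2L(d+2q-2)+M^2)I_{q-1}\le4qKI_{q-1}$. Hence $I_q\le q!\,(4K)^q$, and we sum the exponential series. ∎

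**Lemma 6.** Let $z\sim J(y,\cdot)$.

(a) $T$ is $(1-\gamma\alpha)$-Lipschitz, $\mathbb E|z-T(y)|^2\le\gamma h$, and $|b-\nabla F|\le2M$.

(b) For every $p\in\mathbb R^d$,

$$\mathbb E\big[\tfrac12|z-p|^2+\gamma\tilde V(z)\big]\le\tfrac12|y-p|^2+\gamma\tilde V(p)+4\gamma h.$$

(c) We have $b(y)\in\partial_{\delta(y)}V(y)$ for a function $0\le\delta\le3h$, and

$$\int\delta\,d\pi\lesssim h^2\Lambda,\qquad\int|b-\nabla V|\,d\pi\lesssim h\Lambda\sqrt K.$$

(d) For $s\in[0,\gamma]$ and $s'\in[\gamma/2,\gamma]$, the measures $\pi H_s$, $\pi TH_{s'}$ and $\pi JH_{s'}$ are within $Ch$ of $\pi$ in total variation.

*Proof.* Let $y_0=y,y_1,\dots,y_n$ be the proximal iterates. Put $a_i=|\nabla^0g_i(y,\xi_i)|$ and $r=\gamma\sum_ia_i$. Comparing each proximal step with the same step applied to $y$ gives

$$|y_i-y|\le\gamma\sum_{j\le i}a_j\le r,\qquad\mathbb Er^2\le\gamma^2M^2.\tag{8}$$

Because the samples are independent,

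$$b(y)=\mathbb E\Big[\sum_i\nabla\Gamma_i(y_{i-1})+\nabla F(y_n)\Big].\tag{9}$$

(a) We have $T(y)=\mathbb E(I-\gamma\nabla F)(y_n)$. The map $I-\gamma\nabla F$ is $(1-\gamma\alpha)$-Lipschitz, and $y\mapsto y_n$ is nonexpansive. The variance of $z$ is therefore at most $\gamma^2\sigma_F^2+\mathbb Er^2$. The bound on $b$ follows from (8) and (9).

(b) Write $g_i$ for $g_i(\cdot,\xi_i)$. Optimality of the proximal step and convexity give

$$\begin{aligned}
|y_i-p|^2&\le|y_{i-1}-p|^2-|y_i-y_{i-1}|^2-2\gamma(g_i(y_i)-g_i(p)),\\
g_i(y_i)&\ge g_i(y)-a_i|y_i-y_{i-1}|-\gamma a_i\sum_{j<i}a_j.
\end{aligned}$$

Apply Young's inequality and sum over $i$. The error terms add up to $r^2$, so

$$\mathbb E|y_n-p|^2\le|y-p|^2-2\gamma(G(y)-G(p))+\gamma^2M^2.$$

With $\ell^2=\mathbb E|\nabla F(y_n)|^2$, we also have

$$\begin{aligned}
\mathbb E|z-p|^2&\le\mathbb E|y_n-p|^2-2\gamma(\mathbb EF(y_n)-F(p))+\gamma^2(\ell^2+\sigma_F^2),\\
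\mathbb EF(z)&\le\mathbb EF(y_n)-\tfrac34\gamma\ell^2+\tfrac14\gamma\sigma_F^2,\\
\mathbb EG(z)&\le G(y)+\gamma M(M+\ell+\sigma_F).
\end{aligned}$$

Since $M\ell\le M^2+\ell^2/4$, these four inequalities prove (b) for $U$ with error $3\gamma h$. Replacing $U$ by $\tilde V$ costs at most $\gamma h/2$.

(c) Let $\omega_i(y,\rho)=\sup_{|v|\le\rho}|\nabla\Gamma_i(y+v)-\nabla\Gamma_i(y)|$ and $\omega=\sum_i\omega_i\le2M$. The function $B(v)=B_{\Gamma_i}(y+v,y)$ is convex and nonnegative, so $\rho\,\omega_i(y,\rho)\le\max_{|v|=2\rho}B(v)$.

Put $a=2/\mathbb E|Z_1|$. If $|v|=2\rho$, then $v=\mathbb E[a\rho Z\mid\langle Z,v\rangle>0]$. Jensen's inequality gives

$$B(v)\le2\,\mathbb EB(a\rho Z)=2(H_{a^2\rho^2/2}\Gamma_i-\Gamma_i)(y).$$

Moreover $\frac d{ds}\pi(H_s\Gamma_i)=\int\langle\nabla H_s\Gamma_i,\nabla V\rangle d\pi\lesssim L_{G_i}\sqrt K$. Summing over $i$, we obtain

$$\int\omega(y,\rho)\,d\pi(y)\lesssim\rho K.\tag{10}$$

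By (8) and (9), we may take $\delta(y)=\mathbb E[r\,\omega(y,r)+Lr^2/2]\le3h$. Put $\rho_l=2^l\gamma\sqrt K$ and $l_0=\lceil\log_2(1/h)\rceil$. Markov's inequality gives

$$\mathbb E[r\,\omega(y,r)]\le\sum_{l=0}^{l_0}4^{1-l}\rho_l\,\omega(y,\rho_l)+2M2^{-l_0}\rho_0.$$

By (10), each term has integral $O(h^2)$. This bounds $\int\delta\,d\pi$.

Testing the definition of $\partial_\delta V(y)$ at distance $\rho_0$ gives $|b-\nabla V|\le\delta/\rho_0+\omega(\cdot,\rho_0)+L\rho_0$. This proves the second estimate.

(d) For smooth $v$ with values in $[0,1]$ and bounded gradient,

$$\Big|\int\langle\nabla V,\nabla v\rangle d\pi\Big|=\Big|\int v\,(|\nabla V|^2-\Delta V)\,d\pi\Big|\le2\int|\nabla V|^2d\pi\lesssim K.\tag{11}$$

For $0\le\phi\le1$, this bounds $\frac d{ds}\pi(H_s\phi)$ and proves the first claim.

Now let $v=H_{s'}\phi$. Then $|\nabla v|\lesssim\gamma^{-1/2}$ and $\|\nabla^2v\|_{\rm op}\lesssim\gamma^{-1}$. By Taylor's formula and (a), both $Jv$ and $v\circ T$ equal

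$$v-\gamma\langle b,\nabla v\rangle+O\big(\gamma(|b|^2+K)\big).$$

Integrate against $\pi$ and use (c), (11) and (7). ∎

### A.2 Contact measures

Let $\nu\propto e^{-\Psi}$ be $\pi$ or $\tilde\pi$. For a function $u$, put

$$u^\sharp(p)=\sup_x\{u(x)-\tfrac12|x-p|^2\}.$$

Call $u$ *admissible* if $\nabla u$ is locally Lipschitz and $\limsup_{|x|\to\infty}u(x)/|x|^2<1/2$. The supremum is then attained. Since $u^\sharp+|\cdot|^2/2$ is convex, the maximizer $X_u(p)$ is unique for almost every $p$.

Let $\nu_u$ be the law of $X_u(p)$ for $p\sim\nu$. It is concentrated on the contact set

$$A_u=\{x:\ u(x+v)\le u(x)+\langle\nabla u(x),v\rangle+\tfrac12|v|^2\ \text{for all }v\}.$$

**Lemma 7.** The map $I-\nabla u$ sends $\nu_u$ to $\nu$. The density of $\nu_u$ relative to $\nu$ is

$$r_u=\mathbf 1_{A_u}\,e^{\Psi-\Psi\circ(I-\nabla u)}\det(I-\nabla^2u)\le e^{\Psi-\Psi\circ(I-\nabla u)-\Delta u}.$$

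For admissible $u,u'$ and $0<\lambda<1$, we have almost everywhere

$$r_{\lambda u+(1-\lambda)u'}\ge r_u^\lambda\,r_{u'}^{1-\lambda}.\tag{12}$$

*Proof.* A point $x$ is a maximizer for $p$ exactly when $x\in A_u$ and $p=x-\nabla u(x)$. Thus almost every $p$ has exactly one preimage in $A_u$. Also $I-\nabla^2u\succeq0$ almost everywhere on $A_u$. The area formula gives the density, and $\log t\le t-1$ gives its upper bound.

Inequality (12) follows from $A_u\cap A_{u'}\subset A_{\lambda u+(1-\lambda)u'}$, the convexity of $\Psi$, and the concavity of $\log\det$. ∎

**Lemma 8.** Let $u\in C^2$ be bounded, with $\pi(\mathcal Lu)=0$ and $\|\mathcal Lu\|_{L^p(\pi)}\le p$ for all $p\ge2$. Let $(x,g,\delta)$ be random, with $x\sim\pi$, $0\le\delta\le1$ and $g\in\partial_\delta V(x)$. Then

$$\mathbb E|\langle g-\nabla V(x),\nabla u(x)\rangle|\lesssim\sqrt{\mathbb E\delta}.$$

*Proof.* For $|t|\le1/6$, put $B_t(x)=B_V(x-t\nabla u(x),x)$. Lemma 7 gives $1\le\int e^{-t\mathcal Lu-B_t}d\pi$. The hypotheses give $\int e^{-t\mathcal Lu}d\pi\le1+Ct^2$ and $\pi(|t\mathcal Lu|>1)\lesssim t^2$. Subtracting the two integrals, we get

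$$\int\min(1,B_t)\,d\pi\lesssim t^2.$$

For $t>0$ and $\bar B_t=\max(B_t,B_{-t})$, the definition of $\partial_\delta V$ gives

$$|\langle g-\nabla V(x),\nabla u(x)\rangle|\le(\bar B_t(x)+\delta)/t.$$

We may assume $\mathbb E\delta>0$. Let $t_l=2^{-l}\sqrt{\mathbb E\delta}/6$, and use the first $l\ge0$ for which $\bar B_{t_l}(x)\le1$. The expectation is then at most

$$\frac{Ct_0^2+\mathbb E\delta}{t_0}+\sum_{l\ge1}Ct_{l-1}^2\frac2{t_l}\lesssim\sqrt{\mathbb E\delta}.\qquad∎$$

### A.3 The chain without sampling noise

Put $\kappa=\sqrt h\,\Lambda^4$, which is small by (7). Call two probability measures $\mathbb P,\mathbb P'$ *close* if, for all events $A$,

$$|\mathbb P(A)-\mathbb P'(A)|\lesssim\kappa\,\mathbb P'(A)+e^{-4\Lambda}.$$

Up to constants, this relation is symmetric, is preserved by Markov kernels, and can be chained a bounded number of times.

For close measures, $(|\mathbb P-\mathbb P'|-C\kappa\mathbb P')_+$ has mass $O(e^{-4\Lambda})$ and is dominated by $\mathbb P+\mathbb P'$. By Cauchy–Schwarz,

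$$|\mathbb Eg-\mathbb E'g|\lesssim\kappa\,\mathbb E'|g|+e^{-2\Lambda}\big(\|g\|_{L^2(\mathbb P)}+\|g\|_{L^2(\mathbb P')}\big).\tag{13}$$

**Lemma 9.** For $m\le k$, the measures $\pi\bar P^m$ and $\pi$ are close.

*Proof.* Let $m\ge1$ and $q=8\Lambda$. Let $dX(t)=-\nabla V(X(t))dt+\sqrt2\,d\beta(t)$, where $\beta$ is a Brownian motion and $X(0)\sim\pi$. Write $X_i=X(i\gamma)$ and $\beta_i=\beta((i+1)\gamma)-\beta(i\gamma)$. Let $\mathcal F_i$ be the past at time $i\gamma$.

*Step 1: correcting the diffusion.* Define

$$\zeta_i=\int_{i\gamma}^{(i+1)\gamma}\big(\nabla V(X(t))-\nabla V(X_i)\big)dt,\qquad R_i=\mathbb E\Big[\sum_{l=i}^{m-1}\zeta_l\,\Big|\,\mathcal F_i\Big].$$

The variables $N_i=\zeta_i+R_{i+1}-R_i$ are martingale differences, and $p_i=X_i-R_i$ satisfies

$$p_{i+1}=p_i-\gamma\nabla V(X_i)-N_i+\sqrt2\beta_i.$$

We have

$$\mathbb E[\zeta_{i+j}\,|\,\mathcal F_i]=\int_0^\gamma(Q_{j\gamma+s}-Q_{j\gamma})(\nabla V)(X_i)\,ds.$$

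Lemma 5 gives $\|\nabla V\|_{L^{2q}(\pi)}\lesssim\sqrt{qK}$. By (5), the last display has $L^{2q}$ norm at most $C\gamma q^{3/2}\sqrt K/(j+1)$; for $j=0$ we use contractivity instead. Therefore

$$\|R_i\|_{2q}+\|N_i\|_{2q}\lesssim\varrho:=\gamma\sqrt K\Lambda^{5/2}.\tag{14}$$

*Step 2: steering the chain.* Set $Y_0=X_0$ and

$$E_i=p_i-\gamma\nabla V(X_i)-T(Y_i),\qquad a_i=\frac{E_i}{m-i},\qquad Y_{i+1}=T(Y_i)+a_i+\sqrt2\beta_i.$$

Write $v=p_i-Y_i$ and $g=\nabla V(X_i)-b(Y_i)$, so that $E_i=v-\gamma g$. We have $\nabla V(X_i)\in\partial_{\delta'}V(p_i)$ with $\delta'=2M|R_i|+L|R_i|^2/2$. Together with Lemma 6(c), this gives

$$V(Y_i+\gamma g)\ge V(Y_i)+\langle b(Y_i),v\rangle+\langle\nabla V(X_i),\gamma g-v\rangle-3h-\delta'.$$

Smoothness of $F$ and Lemma 6(a) give

$$V(Y_i+\gamma g)\le V(Y_i)+\gamma\langle b(Y_i),g\rangle+\tfrac\gamma4|g|^2+3\gamma M|g|.$$

Hence $\frac\gamma2|g|^2-\langle g,v\rangle\le12h+\delta'$, and so

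$$|E_i|^2\le|p_i-Y_i|^2+C(\gamma h+|R_i|^2).\tag{15}$$

Since $p_{i+1}-Y_{i+1}=(m-i-1)a_i-N_i$, we have for $i\le m-2$

$$|a_i|^2+\frac{|p_{i+1}-Y_{i+1}|^2}{m-i-1}=\frac{|E_i|^2}{m-i}-2\langle a_i,N_i\rangle+\frac{|N_i|^2}{m-i-1}.$$

Sum these identities, using (15) and $p_0-Y_0=-R_0$. This yields

$$\Sigma:=\sum_{i<m}|a_i|^2\le C\sum_{i<m}\frac{\gamma h+|R_i|^2+|N_i|^2}{m-i}-2\sum_{i\le m-2}\langle a_i,N_i\rangle.$$

Burkholder's inequality [5] bounds the $L^q$ norm of a martingale by $q-1$ times that of its square function. The last sum therefore has norm at most $q\|\Sigma\|_q^{1/2}\|\max_i|N_i|\|_{2q}$. Since $m^{1/(2q)}\le e$, estimate (14) gives

$$\|\Sigma\|_q\lesssim\Lambda\varrho^2+\Lambda\varrho\|\Sigma\|_q^{1/2}.$$

All moments are finite, so $\|\Sigma\|_q\lesssim\gamma h\Lambda^7$.

*Step 3: changing the measure.* On the $i$-th time interval, put $\vartheta(t)=a_i/\gamma$ if $i\le m-2$. On the last interval, put

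$$\vartheta(t)=\frac{X_{m-1}-T(Y_{m-1})}\gamma-\nabla V(X(t)).$$

The process $\vartheta$ is adapted. The chain $\bar P$, started at $X_0$ and driven by $\beta+2^{-1/2}\int\vartheta$, ends exactly at $X_m$.

Since $X_{m-1}-T(Y_{m-1})=a_{m-1}+R_{m-1}+\gamma\nabla V(X_{m-1})$, we have $\|\int|\vartheta|^2dt\|_q\le C_1h\Lambda^7$. Switch $\vartheta$ off when this integral would exceed $eC_1h\Lambda^7$. By Markov's inequality, this happens on an event $\mathcal N$ of probability at most $e^{-q}$.

Let $\mathcal Z$ be the Girsanov density under which the resulting driving process is Brownian. Then $\|\mathcal Z\|_2\lesssim1$. The exponential martingale inequality gives $|\mathcal Z-1|\le C\kappa$ outside an event of probability $2e^{-q}$. Therefore

$$|\pi\bar P^m(A)-\pi(A)|\le\mathbb E\big[|\mathcal Z-1|\mathbf 1_A(X_m)\big]+\mathbb E[\mathcal Z\mathbf 1_{\mathcal N}]\lesssim\kappa\pi(A)+e^{-q/2}.\qquad∎$$

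**Lemma 10.** For $m\le k$, we have $\mathrm{TV}(\pi\bar P^m,\pi)\lesssim h\Lambda^5$.

*Proof.* Let $\phi$ be smooth and compactly supported, with values in $[0,1]$. Itô's formula gives

$$\pi\bar P^m(\phi)-\pi(\phi)=\sum_{i=0}^{m-1}\int_0^\gamma\mathbb E\langle\nabla V(x)-b(y),\nabla u(x)\rangle\,ds.\tag{16}$$

In the term indexed by $(i,s)$,

$$y\sim\pi\bar P^i,\qquad x=y-sb(y)+\sqrt{2s}Z,\qquad u=Q_t\phi,\qquad t=(m-i)\gamma-s.$$

Fix $(i,s)$. Put $v=x-y$ and let $\mathbb P$ be the law of $(y,v)$. For $\lambda\in[0,1]$, let $\mathbb P_\lambda$ be the law under which $y+\lambda v\sim\pi$ and $v\sim N(0,2sI)$ are independent.

*Step 1: these laws are close.* Consider a vector field $a$ with $|a|\le|\nabla F|+2M$, and put

$$\ell=|\langle a(y+\lambda v),v\rangle|+s|a(y+\lambda v)|^2.$$

Lemma 5 gives $\mathbb E_\lambda e^{c\ell/\sqrt h}\lesssim1$. Hence

$$\mathbb E_\lambda\big[e^{2\ell};\,\ell>C\sqrt h\Lambda\big]\lesssim e^{-4\Lambda}.\tag{17}$$

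By Lemma 9, $\mathbb P$ is close to the law obtained by taking $y\sim\pi$. That law has log density $-\frac12\langle b(y),v\rangle-\frac s4|b(y)|^2$ relative to $\mathbb P_0$. Next, convexity gives

$$\lambda\langle\nabla V(y),v\rangle\le\log\frac{d\mathbb P_0}{d\mathbb P_\lambda}=V(y+\lambda v)-V(y)\le\lambda\langle\nabla V(y+\lambda v),v\rangle.$$

We apply (17) under $\mathbb P_0$ to the left side and under $\mathbb P_\lambda$ to the right side. It follows that $\mathbb P$, $\mathbb P_0$ and $\mathbb P_\lambda$ are close.

*Step 2: splitting the integrand.* Put $\chi=\nabla V-b$. By Lemma 6, $|\chi|\le3M$ and $\pi(|\chi|^2)\lesssim hK\Lambda$. The integrand in (16) is $S_1+S_2+S_3$, where

$$S_1=\langle\nabla V(x)-\nabla V(y),\nabla u(x)\rangle,\quad S_2=\langle\chi(y),\nabla u(y)\rangle,\quad S_3=\langle\chi(y),\nabla u(x)-\nabla u(y)\rangle.$$

Each term is $O((M+L|v|)/\sqrt t)$ by (4). Since $T$ is nonexpansive,

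$$W(\pi\bar P^i,\pi)\le iW(\pi\bar P,\pi)\lesssim k(\sqrt{\gamma d}+\gamma\sqrt K).$$

Thus each $S_j$ has $L^2$ norm $O((k+1)\sqrt{K/t})$ under all the laws above. As $t\le k\gamma$, the last term of (13) is $O(h/t)$ for these functions.

*Step 3: the term $S_1$.* Put $\psi=H_sV-V\ge0$. For $s'\le\gamma$, we have $|\nabla H_{s'}V-\nabla V|\lesssim\sqrt K$. Integration by parts gives $\pi(\Delta H_{s'}V)\lesssim K$, so $\pi(\psi)\lesssim h$. It also gives

$$\pi(\psi^2)=\int_0^s\!\!\int\langle\psi\nabla V-\nabla\psi,\nabla H_{s'}V\rangle\,d\pi\,ds'\lesssim h\,\pi(\psi^2)^{1/2}+h,$$

so $\pi(\psi^2)\lesssim1$. Hölder's inequality with $p=2\Lambda$, together with (5), yields

$$|\mathbb E_1S_1|=\Big|\int\psi\,\mathcal Lu\,d\pi\Big|\le\|\psi\|_1^{1-2/p}\|\psi\|_2^{2/p}\,\frac pt\lesssim\frac{h\Lambda}t.$$

Next, $\nabla V(y)\in\partial_{\delta_1}V(x)$ with $\delta_1=\langle\nabla V(x)-\nabla V(y),v\rangle$. Gaussian integration by parts gives $\mathbb E_1\delta_1=2s\,\pi(\Delta H_sV)\lesssim h$. Step 1 gives $\mathbb P_1(\delta_1>1)\lesssim e^{-4\Lambda}$.

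Apply Lemma 8 to $tu$ on the event $\{\delta_1\le1\}$, and Cauchy–Schwarz on its complement. We get $\mathbb E_1|S_1|\lesssim\sqrt h/t$. By (13),

$$|\mathbb ES_1|\lesssim(h\Lambda+\kappa\sqrt h)/t\lesssim h\Lambda^4/t.$$

*Step 4: the terms $S_2$ and $S_3$.* Lemmas 6(c) and 8 give $\mathbb E_0|S_2|\lesssim h\sqrt\Lambda/t$.

Let $R_\lambda=d\mathbb P_0/d\mathbb P_\lambda$. By (17),

$$\mathbb E_0[|\chi(y)|^2R_\lambda]\le2\pi(|\chi|^2)+9M^2\,\mathbb E_\lambda[R_\lambda^2;R_\lambda>2]\lesssim hK\Lambda.$$

By (4) and (5), $\mathbb E_\lambda|\nabla^2u(y+\lambda v)v|^2\lesssim\gamma/t^2$. Cauchy–Schwarz now gives

$$\mathbb E_0|S_3|\le\int_0^1\mathbb E_0\big[|\chi(y)|\,|\nabla^2u(y+\lambda v)v|\big]d\lambda\lesssim h\sqrt\Lambda/t.$$

Both bounds transfer to $\mathbb P$ by (13).

*Step 5: integration in time.* The expectation in (16) is $O(h\Lambda^4/t)$. By Step 2 and (13), it is also $O(\sqrt{K/t})$. Thus (16) is bounded in absolute value by

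$$C\int_0^{\gamma h}\sqrt{K/t}\,dt+Ch\Lambda^4\int_{\gamma h}^{(k+1)\gamma}\frac{dt}t\lesssim h\Lambda^5.\qquad∎$$

### A.4 Restoring the sampling noise

From now on, contact measures are taken relative to $\tilde\pi$. Put $e_j=\mathrm{TV}(\tilde\pi P^j,\tilde\pi)$. The next two lemmas assume that $m\le k$ and $\eta$ satisfy

$$h\Lambda^5\le\eta\le\tfrac12,\qquad e_j\le\sqrt\eta\quad(0\le j\le m).\tag{18}$$

The second condition is verified by induction in Appendix B.

Fix a measurable $\phi$ with values in $[0,1]$. For $\tau=j\gamma+s$ with $0<s\le\gamma$, define

$$w_\tau=H_sP^j\phi,\qquad\ell_\tau(\theta)=\mathrm{TV}(\nu_{\theta\tau w_\tau},\tilde\pi)=\int(1-r_{\theta\tau w_\tau})_+\,d\tilde\pi.$$

Taking $u'=0$ in (12) shows that $\ell_\tau$ is nondecreasing.

**Lemma 11.** Under (18), for $0<\theta\le1$ and $S\in\{\gamma,2\gamma,\dots,(m+1)\gamma\}$,

$$\frac1S\int_0^S\ell_\tau(\theta)\,d\tau\lesssim\theta+\eta.$$

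*Proof.* *Step 1: the Laplacian of $\tilde V$.* Take $u=-e^8\gamma\tilde V$, whose contact set is $\mathbb R^d$. We have $0\preceq\gamma\nabla^2\tilde V\preceq2I$ and $\log(1+e^8t)\ge4t$ on $[0,2]$. Hence

$$r_u\ge\exp\big(4\gamma\Delta\tilde V-C\gamma|\nabla\tilde V|^2\big).$$

Since $\tilde\pi(r_u)=1$, Cauchy–Schwarz and Lemma 5 give $\tilde\pi(e^{2\gamma\Delta\tilde V})\le e^{Ch}$. By the variational formula for the KL divergence, every probability measure $\nu\ll\tilde\pi$ satisfies

$$\gamma\,\nu(\Delta\tilde V)\le\tfrac12\mathrm{KL}(\nu\,|\,\tilde\pi)+Ch.\tag{19}$$

*Step 2: an entropy bound.* Put $\theta'=4\theta+\sqrt\eta$. For $\tau=j\gamma+s$, define

$$u_\tau=\theta'\tau w_\tau-s\tilde V,\qquad\Phi(\tau)=\tilde\pi(u_\tau^\sharp+s\tilde V),\qquad\mathcal K_\tau=\mathrm{KL}(\nu_{u_\tau}\,|\,\tilde\pi).$$

A maximizer $x$ for $p$ satisfies $s\tilde V(x)\le s\tilde V(p)+\theta'\tau$, and $\tilde V$ is bounded below. Inside each time interval, $\tau\mapsto u_\tau^\sharp(p)$ is therefore locally Lipschitz, with a $\tilde\pi$-integrable constant. Wherever it is differentiable, its derivative is $\partial_\tau u_\tau$ at any maximizer. Thus, almost everywhere,

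$$\Phi'=\nu_{u_\tau}\big(\Delta u_\tau+s\Delta\tilde V+\theta'w_\tau-\tilde V\big)+\tilde\pi(\tilde V).$$

Lemma 7 gives $\mathcal K_\tau\le\nu_{u_\tau}(\tilde V-\Delta u_\tau)-\tilde\pi(\tilde V)$. With (19) and Pinsker's inequality, we obtain

$$\Phi'\le-\tfrac12\mathcal K_\tau+\theta'\nu_{u_\tau}(w_\tau)+Ch\le-\tfrac14\mathcal K_\tau+\theta'\tilde\pi(w_\tau)+C(\theta'^2+h).\tag{20}$$

We now consider the ends of the intervals. For bounded measurable $u$, the function $u^\sharp$ is bounded and continuous, and $(H_su)^\sharp\le H_s(u^\sharp)$. For $j\ge1$ we have $P^j\phi=Jw_{j\gamma}$, so

$$\limsup_{s\downarrow0}\Phi(j\gamma+s)\le\tilde\pi\big((\theta'j\gamma\,Jw_{j\gamma})^\sharp\big)\le\Phi(j\gamma)+4\gamma h.$$

The last inequality holds because Lemma 6(b) implies

$$(Ju)^\sharp\le(u-\gamma\tilde V)^\sharp+\gamma\tilde V+4\gamma h.$$

Also $\limsup_{\tau\downarrow0}\Phi(\tau)\le0$ and $\Phi(S)\ge\theta'S\,\tilde\pi(w_S)$.

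By (18) and Lemma 6(d), $|\tilde\pi(w_\tau)-\tilde\pi(w_S)|\lesssim\sqrt\eta$. Integrating (20) therefore gives

$$\frac1S\int_0^S\mathcal K_\tau\,d\tau\lesssim\theta'\sqrt\eta+\theta'^2+h\lesssim\theta'^2.\tag{21}$$

*Step 3: removing the square root.* Let $\lambda=\theta/\theta'\le1/4$ and $a=\lambda s/(1-\lambda)\le\gamma/3$. Then

$$\theta\tau w_\tau=\lambda u_\tau+(1-\lambda)\,a\tilde V.$$

The function $a\tilde V$ is admissible and has contact set $\mathbb R^d$. A gradient step of size $a$ decreases $\tilde V$. Hence

$$r_{a\tilde V}\ge\det(I-a\nabla^2\tilde V)\ge1-a\Delta\tilde V.$$

For $r\ge0$, we have $(1-r^\lambda)_+\le\mathbf 1_{\{r<1/2\}}+2\lambda(1-r)_+$ and $\mathbf 1_{\{r<1/2\}}\le7(r\log r-r+1)$. By (12) and Pinsker's inequality,

$$\ell_\tau(\theta)\le7\mathcal K_\tau+2\lambda\sqrt{\mathcal K_\tau}+a\,\tilde\pi(\Delta\tilde V).$$

The last term is $O(h)$. By (21), the average of the right side is $O(\theta'^2+\lambda\theta'+h)=O(\theta+\eta)$. ∎

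**Lemma 12.** Under (18), every probability measure $\mu$ with finite second moment satisfies

$$\mathrm{TV}(\mu H_\gamma P^m,\tilde\pi)\lesssim\eta\Lambda^2+\frac{e^{-\alpha\gamma m}\,W^2(\mu,\tilde\pi)}{\eta\,\gamma(m+1)}.$$

*Proof.* Define

$$\mathcal B(\tau)=1+\int_{\eta/5}^1\ell_\tau(\theta)\,\frac{d\theta}{\theta^2}.$$

Monotonicity of $\ell_\tau$ and Lemma 11 give

$$\ell_\tau(\eta)\le2\eta\,\mathcal B(\tau),\qquad\int_0^{j\gamma}\mathcal B(\tau)\,d\tau\lesssim j\gamma\Lambda\quad(1\le j\le m+1).\tag{22}$$

*Step 1: sup-convolutions.* Fix $s\in[\gamma/4,\gamma/2]$. Put $\tau_j=j\gamma+s$, $v_j=w_{\tau_j}$ and $l=\lfloor m/2\rfloor$. Choose

$$t_j=\eta\tau_j\quad(j\le l),\qquad t_j=(1-\gamma\alpha)^{-2(j-l)}t_l\quad(l<j\le m).$$

Then $t_j\ge\eta\tau_j/5$ and $t_m\ge e^{\alpha\gamma m}\eta\gamma(m+1)/8$. Define

$$\hat v_j(p)=\max_x\Big\{v_j(x)-\frac{|x-p|^2}{2t_j}\Big\}\ge v_j(p),$$

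and let $X_j(p)$ be the maximizer. Let $\Theta_j(p)\in[0,1/t_j]$ be the least $\Theta\ge0$ such that, with $X=X_j(p)$,

$$v_j(x)\le v_j(X)+\langle\nabla v_j(X),x-X\rangle+\tfrac\Theta2|x-X|^2\quad\text{for all }x.\tag{23}$$

*Step 2: one step of both chains.* Given $x$ and $p$, draw $z\sim J(x+\sqrt{2s}Z,\cdot)$ and set

$$x^+=z+\sqrt{2(\gamma-s)}\,Z',\qquad p^+=T(p+\sqrt{2s}Z)+\sqrt{2(\gamma-s)}\,Z'.$$

Then $v_{j+1}(x)=\mathbb Ev_j(x^+)$. Condition on $Z$ and $Z'$. By Lemma 6(a), $x^+$ has variance at most $\gamma h$, and its mean is within $(1-\gamma\alpha)|x-p|$ of $p^+$.

Apply (23) at $X=X_j(p^+)$, where $\nabla v_j(X)=(X-p^+)/t_j$. Keep $\Theta_j$ in the variance term and bound it by $1/t_j$ elsewhere. Completing the square gives

$$v_{j+1}(x)-\frac{(1-\gamma\alpha)^2|x-p|^2}{2t_j}\le\mathbb E\big[\hat v_j(p^+)+\gamma h\,\Theta_j(p^+)\big].\tag{24}$$

Take $x=X_{j+1}(p)$. For $j\ge l$, the left side equals $\hat v_{j+1}(p)$. For $j<l$, we have $t_{j+1}/t_j=1+\gamma/\tau_j$, so the left side is at least

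$$\hat v_{j+1}(p)-\frac\gamma{\tau_j}\big(v_{j+1}(X_{j+1}(p))-v_{j+1}(p)\big).$$

*Step 3: integrating along the chain without sampling noise.* Let

$$\rho_m=\tilde\pi H_{\gamma-s},\qquad\rho_j=\rho_{j+1}H_sTH_{\gamma-s}.$$

These measures have densities. Lemmas 6(d) and 10 give $\mathrm{TV}(\rho_j,\tilde\pi)\lesssim\eta$. Since $0\le v_j\le1$, we have for $j\le l$

$$\rho_j(v_j\circ X_j-v_j)\le\ell_{\tau_j}(\eta)+C\eta\lesssim\eta\,\mathcal B(\tau_j).\tag{25}$$

Next, $\tilde\pi(\Theta_j>1/(\theta\tau_j))$ is the $\nu_{t_jv_j}$-measure of the complement of $A_{\theta\tau_jv_j}$. It vanishes if $\theta\tau_j\le t_j$. Otherwise it is at most

$$\mathrm{TV}(\nu_{t_jv_j},\nu_{\theta\tau_jv_j})\le2\ell_{\tau_j}(\theta).$$

Integrating this tail bound gives $\tilde\pi(\Theta_j)\le2\mathcal B(\tau_j)/\tau_j$. Hence

$$\rho_j(\Theta_j)\le\tilde\pi(\Theta_j)+C\eta/t_j\lesssim\mathcal B(\tau_j)/\tau_j.\tag{26}$$

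Integrate (24) against $\rho_{j+1}$, and use (25), (26) and $h\le\eta$:

$$\rho_{j+1}(\hat v_{j+1})\le\rho_j(\hat v_j)+C\eta\,\frac{\mathcal B(\tau_j)+\mathcal B(\tau_{j+1})}{j+1}.$$

At the two ends, we have

$$\begin{aligned}
\rho_0(\hat v_0)&\le\rho_0(v_0\circ X_0)\le\tilde\pi(\phi)+C\eta\,\mathcal B(\tau_0),\\
\mu H_\gamma P^m(\phi)&=\mu H_{\gamma-s}(v_m)\le\rho_m(\hat v_m)+\frac{W^2(\mu,\tilde\pi)}{2t_m}.
\end{aligned}$$

Summing, we obtain

$$\mu H_\gamma P^m(\phi)-\tilde\pi(\phi)\le C\eta\sum_{j=0}^m\frac{\mathcal B(j\gamma+s)}{j+1}+\frac{4e^{-\alpha\gamma m}W^2(\mu,\tilde\pi)}{\eta\gamma(m+1)}.$$

The left side does not depend on $s$, so we average over $s\in[\gamma/4,\gamma/2]$. By (22) and summation by parts, the average of the sum is $O(\Lambda^2)$. Taking the supremum over $\phi$ completes the proof. ∎

## B Proof of Theorem 1

Let $\eta_0=h\Lambda^5$. We first show by induction that $e_j\le\sqrt{\eta_0}$ for all $j\le k$. We have $e_0=0$, and $e_1\lesssim h$ by Lemma 6(d).

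Suppose that the bound holds up to some $m<k$. Lemma 12 with $\mu=\tilde\pi$ and $\eta=\eta_0$, together with Lemma 6(d), gives $e_m\lesssim h\Lambda^7$. Hence

$$e_{m+1}\le e_m+e_1\le Ch\Lambda^7\le\sqrt{\eta_0},$$

where the last inequality follows from (7). So (18) holds with $m=k$ for every $\eta\in[\eta_0,1/2]$.

Next we bound the initial distance. Integration by parts and Lemma 5 give

$$1\le d=\int\langle x-x^0,\nabla U(x)\rangle\,d\mu^\star\lesssim D\sqrt K.\tag{27}$$

Thus $\gamma^2K\le1/K\lesssim D^2$. Since $I-\gamma\nabla F$ is nonexpansive,

$$W^2(\mu_{z^0},\tilde\pi)\le\int\big(2|x^0-p|^2+2\gamma^2|\nabla F(p)|^2\big)d\tilde\pi(p)+\gamma^2\sigma_F^2\lesssim D^2.$$

Finally, set

$$\eta=\eta_0+\frac{De^{-\alpha\gamma k/2}}{\sqrt{\gamma(k+1)}}.$$

If $\eta>1/2$, then (6) is trivial. Otherwise, Lemma 12 with $\mu=\mu_{z^0}$ and $m=k$ gives $\mathrm{TV}(\mu_{y_0^k},\tilde\pi)\lesssim\eta\Lambda^2$. Since $\mathrm{TV}(\tilde\pi,\mu^\star)\le h$, this proves (6). ∎

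## C Proofs of Corollaries 2 and 3

By (27), $\log(1/\varepsilon)\lesssim\Lambda_0$. In both corollaries we therefore have $\Lambda\lesssim\Lambda_0\log(1/c)$. The last term of (6) is $O(c\log^9(1/c)\,\varepsilon)$.

In Corollary 2, $\gamma k\ge D^2\Lambda_0^4/(c\varepsilon^2)$. The first term of (6) is then $O(\sqrt c\,\log^2(1/c)\,\varepsilon)$.

In Corollary 3, $\alpha\gamma k\ge\Lambda_0/c$. The first term is then $O(\Lambda^2\sqrt\alpha\,D\,e^{-\Lambda_0/(2c)})$. Since $\alpha\le K$, both $\sqrt\alpha D$ and $1/\varepsilon$ are at most $e^{\Lambda_0}$.

In both cases, each term is at most $\varepsilon/2$ when $c$ is small enough. ∎

## D Proof of Proposition 4

Let $\varsigma=\max(\sigma_F,M)$ and $p=100\varepsilon^2\alpha/\varsigma^2\le1$. Consider the random potential $\frac\alpha2|x|^2-\xi x_1$. Place the linear term in $f$ if $\varsigma=\sigma_F$, and in $g_1$ otherwise.

In the first problem, $\xi=0$. In the second, $\xi=\varsigma/\sqrt p$ with probability $p$, and $\xi=0$ otherwise. Both problems satisfy the assumptions.

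The two targets are Gaussians with covariance $I/\alpha$, and their means are $10\varepsilon/\sqrt\alpha$ apart. For $\varepsilon\le1/10$, their total variation distance is at least $3\varepsilon$. The two output laws must therefore differ by at least $\varepsilon$.

The two runs can be coupled to agree unless a nonzero $\xi$ is drawn, which has probability at most $Np$. Hence $Np\ge\varepsilon$, that is, $N\ge\varsigma^2/(100\alpha\varepsilon)$. ∎
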